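# Sharp Sample Complexity of High-accuracy Private PCA using Gaussian Channel Capacity

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the optimal expected loss of ε-differentially private PCA, including its leading constant, in two high-dimensional regimes. Suppose first that the top $k=o(d)$ eigenvalues are separated from the rest by a gap $\Delta\le 1/(2k)$. For a loss $\alpha=o(k\Delta)$ in captured variance, the sample complexity is asymptotically $0.2011\ldots\,(d/\epsilon)\sqrt{k/(\alpha\Delta)}$, provided that this number is subexponential in $d$. For an arbitrary spectrum, the optimal loss is the value of a convex program that involves all eigenvalue gaps. This second result requires $n\epsilon\Delta$ to exceed a fixed power of $d$, and $k+\log n$ to be small compared with an effective dimension. In that regime every algorithm that sees only the covariance matrix is suboptimal, on some spectra by a factor of order $\log d$. The optimal algorithm is not computationally efficient. It rests on a general result that turns Gaussian noise into a purely private mechanism at a cost governed by Shannon capacity.**

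## I. Introduction

Principal component analysis (PCA) is often the first step in the study of a large data set. When the records belong to individuals, the computed subspace can reveal information about them, and differential privacy [1] limits this leakage at some cost in accuracy. The basic quantitative question is how many records are needed to reach a given accuracy at a given privacy level.

Chaudhuri, Sarwate, and Sinha [2] posed this question for pure ε-differential privacy. They proposed sampling from the matrix Bingham distribution and proved upper and lower bounds for one component. Wei et al. [3] analyzed the same algorithm for $k$ components when the eigenvalues are close to each other. They emphasized that their formula depends on all eigenvalue gaps. Worst-case guarantees for exponential mechanisms appear in [4]–[6], and sharp asymptotics of the Bingham mechanism for fixed $k$ appear in [7]. A second approach adds noise to the covariance matrix. Gaussian noise gives $(\epsilon,\delta)$-privacy [8]. The $K$-norm mechanism [9] gives pure privacy and attains the optimal order of error for covariance estimation with large samples [10], [11]. All of these algorithms see the data only through the covariance matrix. The known lower bounds that apply to every ε-private algorithm leave at least a constant factor open.

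In this paper we find the asymptotically exact minimax loss over all ε-private algorithms. The results hold at high accuracy, for small $k$, and for subexponential $n$. The precise regimes are given in Section III-C. The optimal loss is the smallest weighted variance of a Gaussian noise that satisfies a family of capacity constraints. For a single gap it has a closed form. We also show that the covariance matrix is not a sufficient summary of the data. For a single gap and polynomially large $n$, algorithms based on it need about five times as many samples as the optimum. For other spectra the ratio is unbounded.

The key observation is that, in high dimension, a Gaussian noise vector is almost orthogonal to each of subexponentially many data points. We discard the rare noise values for which this fails, and then take the smallest private envelope of the remaining densities. The cost of changing $b$ records is then governed by the capacity of a Gaussian channel, which can be much smaller than the worst-case likelihood ratio. Envelope constructions are not new: see the extension theorem of [12], the robustness-to-privacy reduction of [13], and the query release mechanism of [14]. The contribution here is a truncation for which the envelope costs asymptotically no more than the capacity, together with a matching converse for PCA. The converse combines the information form of the packing argument [9] with an averaging step in the spirit of fingerprinting [8].

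## II. Privacy-preserving PCA

The input is a matrix $X\in\mathbb R^{d\times n}$ whose columns have norm at most one. Its covariance matrix is $A=XX'/n$, with eigenvalues $\lambda_1(A)\ge\dots\ge\lambda_d(A)$. An algorithm is a Markov kernel that returns a rank-$k$ orthogonal projector $P$. It is ε-private if replacing one column of $X$ changes the probability of any event by at most a factor $e^\epsilon$. We assume $0<\epsilon\le1$ and write
$$m=d-k,\qquad u=\frac1{n\epsilon}.$$
The loss is the variance that the output fails to capture,
$$\mathcal L(A,P)=\sum_{i\le k}\lambda_i(A)-\operatorname{tr}(AP)\in[0,1].$$

Fix a reference spectrum $\lambda_1\ge\dots\ge\lambda_d\ge0$ with $\sum_l\lambda_l\le1/2$ and $\Delta=\lambda_k-\lambda_{k+1}>0$. Throughout, $i$ ranges over $1,\dots,k$ and $j$ over $k+1,\dots,d$. Put $g_{ij}=\lambda_i-\lambda_j$, and consider the data sets whose gaps are at least this large:
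$$\mathcal X(\lambda)=\{X:\ \lambda_i(A)-\lambda_j(A)\ge g_{ij}\ \text{ for all } i,j\}.$$
The minimax loss is
$$R(\lambda)=\inf\ \sup_{X\in\mathcal X(\lambda)}\mathbb E\,\mathcal L(A,P). \tag{1}$$
The infimum is over algorithms that are ε-private on all inputs, and they may use $\lambda$. We write $R_{\rm cov}(\lambda)$ for the same quantity when the law of $P$ may depend on $X$ only through $A$.

Three summaries of the gaps will be used:
$$H_0=\sum_{i,j}\frac1{g_{ij}},\qquad H=\sum_{i,j}\frac{j-k}{g_{ij}},\qquad d_{\rm eff}=\frac H{H_0}\le d .$$
If all $g_{ij}$ are equal, then $d_{\rm eff}=(m+1)/2$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_1$ denote the operator, Frobenius, and nuclear norms. Logarithms are natural.

## III. Performance Analysis via Channel Capacity

We first show how Gaussian noise can be made purely private. We then optimize the shape of the noise, and finally state the resulting sample complexity. All proofs are in the Appendix.

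### A. Gaussian Noise with Pure Privacy

Let $z$ be a standard Gaussian vector in $\mathbb R^D$. The capacity of a compact set $\mathcal K\subset\mathbb R^D$ is
$$\operatorname{cap}(\mathcal K)=\sup I(\delta;\delta+z),$$
where the supremum is over random $\delta\in\mathcal K$ independent of $z$. Let $\mathcal K_b$ be the set of sums of $b$ elements of $\mathcal K$.

**Proposition 1.** *Let $\mathcal K$ be a compact subset of the ball of radius $\rho>0$ about the origin. Suppose that $\operatorname{cap}(\mathcal K_b)\le\epsilon_0b$ for $1\le b\le n$. Let $0<\eta\le1/2$ and $\beta=\rho\sqrt{2\log(2n/\eta)}$. Then there is a mechanism on $\mathcal K^n$ that is purely private with parameter*
$$\big(\sqrt{\epsilon_0}+4\sqrt\beta\big)^2+3\eta, \tag{2}$$
*and whose output on every input $(x_1,\dots,x_n)$ is within total variation distance $2\eta$ of $\sum_lx_l+z$.*

When $\beta$ and $\eta$ are small compared with $\epsilon_0$, the privacy parameter is essentially the capacity per record. The proposition applies to any linear query.

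### B. The Optimal Noise Profile

A *profile* is a tuple $S=(S_j)$ of positive definite $k\times k$ matrices. An *input* is a tuple $M=(M_j)$ of positive semidefinite $k\times k$ matrices. We write $\mathcal N(S)$ for a $k\times m$ matrix with independent centered Gaussian columns of covariances $S_j$, and define $\mathcal N(M)$ likewise. Put
$$\mathcal I(S,M)=\frac12\sum_j\log\det\big(I+S_j^{-1}M_j\big),\qquad r(M)=\operatorname{tr}\Big(\sum_jM_j\Big)^{1/2}.$$
Call $S$ *admissible* if $\mathcal I(S,M)\le r(M)$ for every input $M$, and define
$$\Gamma(\lambda)=\inf_{S\text{ admissible}}\operatorname{cost}(S),\qquad \operatorname{cost}(S)=\sum_{i,j}\frac{(S_j)_{ii}}{g_{ij}}. \tag{3}$$
This is a convex program, because
$$\log\det(I+S_j^{-1}M_j)=\int_0^1\operatorname{tr}M_j(S_j+tM_j)^{-1}dt$$
is convex in $S_j$ (see also [15]). For $k=1$, admissibility says that the water-filling capacity at power $r^2$ is at most $r$, for every $r$.

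The next lemma connects admissibility with the hypothesis of Proposition 1.

**Lemma 1.** *Let $S$ be admissible with $S_j\succeq\varphi I$ for all $j$, and suppose that $a=2\sqrt{k/\varphi}\le1$. If $\delta$ is a random $k\times m$ matrix with $\|\delta\|_1\le r$, independent of $\mathcal N(S)$, then*
$$I(\delta;\delta+\mathcal N(S))\le(1+4\sqrt a)\,r.$$

The value of (3) is governed by the constant
$$\kappa=\max_{t>0}\frac{\log(1+t^2)}{2t}=0.4023\ldots,$$
where the maximum is attained at $t_*\approx1.98$.

**Proposition 2.** *For every spectrum, $\kappa^2H\le\Gamma\le H$. If all $g_{ij}$ equal $\Delta$, then $\Gamma=\kappa^2km^2/\Delta$, and the optimum is attained by $S_j=\kappa^2mI$.*

### C. Asymptotic Sample Complexity of Private PCA

We let $d\to\infty$ and allow $k,n,\epsilon,\lambda$ to depend on $d$. There are two regimes.

- **Regime $\mathfrak D_1$ (single gap).** Here $\lambda_i=\Delta$ and $\lambda_j=0$, so $\mathcal X(\lambda)$ consists of all data sets with $\lambda_k(A)-\lambda_{k+1}(A)\ge\Delta$. We assume $k+\log n=o(d)$ and $n\epsilon\Delta/d\to\infty$.
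- **Regime $\mathfrak D_2$ (arbitrary spectrum).** We assume $k+\log n=o(d_{\rm eff})$ and $n\epsilon\Delta\ge d^{25}$. The exponent has not been optimized.

**Theorem 1.** *In either regime,*
$$R(\lambda)=(1+o(1))\,\frac{\Gamma(\lambda)}{4n^2\epsilon^2}. \tag{4}$$

Substituting the closed form of Proposition 2 gives the sample complexity for a single gap.

**Corollary 1.** *Let $k=o(d)$, $k\Delta\le1/2$, and $\alpha=o(k\Delta)$. Put*
$$n_0=\frac\kappa2\cdot\frac d\epsilon\sqrt{\frac k{\alpha\Delta}},$$
*and assume $\log n_0=o(d)$. Fix $c\in(0,1)$. For large $d$, some ε-private algorithm with $\lceil(1+c)n_0\rceil$ samples has expected loss at most $\alpha$ on every data set with gap at least $\Delta$. No ε-private algorithm achieves this with $\lfloor(1-c)n_0\rfloor$ samples.*

The algorithm behind Theorem 1 inspects individual records. The next result shows that this cannot be avoided.

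**Theorem 2.** *In regime $\mathfrak D_2$,*
$$R_{\rm cov}(\lambda)\ge\frac{1-o(1)}{n^2\epsilon^2}\sum_ih_i^2,\qquad h_i=\sum_jg_{ij}^{-1/2}. \tag{5}$$

Since $g_{ij}$ is nondecreasing in $j$, we have $(j-k)g_{ij}^{-1/2}\le h_i$. Hence $\Gamma\le H\le\sum_ih_i^2$, and $R_{\rm cov}\ge(4-o(1))R$ for every spectrum in this regime.

## IV. Examples and Discussions

For a single gap in regime $\mathfrak D_2$, the right sides of (4) and (5) are asymptotically $\kappa^2kd^2u^2/(4\Delta)$ and $kd^2u^2/\Delta$. Thus the Bingham sampler, the $K$-norm mechanism, and every other covariance-based algorithm lose a factor of at least $4/\kappa^2\approx24.7$. At equal loss this is a factor $2/\kappa\approx4.97$ in sample size.

The ratio can be unbounded. Take $k=1$, $\epsilon=1$, $n=d^{28}$, $\lambda_d=0$, and
$$\lambda_1-\lambda_{1+q}=\frac{(q+\sqrt d)^2}{8d^3},\qquad q=1,\dots,d-1.$$
Then $H\asymp d^3\log d$, $h_1^2\asymp d^3\log^2d$, and $d_{\rm eff}\asymp\sqrt d\log d$. Regime $\mathfrak D_2$ applies, and $R_{\rm cov}/R\gtrsim\log d$. The reason is visible in (3). The constraints must hold for each input separately, so inputs of very different sizes do not have to share the privacy budget.

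Proposition 1 also improves private mean estimation in the unit ball of $\mathbb R^d$. With noise variance $s^2$ per coordinate, sums of $b$ records have capacity at most
$$\frac d2\log\Big(1+\frac{b^2}{ds^2}\Big)\le\frac{\kappa\sqrt d\,b}{s}.$$
If $\log n=o(d)$ and $n\epsilon\ge d$, we obtain an ε-private mean whose error is $(\kappa+o(1))d/(n\epsilon)$ with probability tending to one. The $K$-norm mechanism has error about $2d/(n\epsilon)$. The bound on $n$ is used in an essential way. When the size of the data set is unrestricted, data-independent noise is known to be optimal up to constants for linear queries [16].

## V. Conclusion

We determined the minimax loss of ε-private PCA, with its leading constant, in regimes $\mathfrak D_1$ and $\mathfrak D_2$. It is attained by a mechanism that is statistically close to adding Gaussian noise. In $\mathfrak D_2$ it cannot be attained from the covariance matrix alone. We do not know a polynomial-time implementation. The sharp constant also remains open when $k$ is proportional to $d$, and when $n\epsilon\Delta$ is only of order $d$.

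## Appendix

Let $\gamma$ be the standard Gaussian density. For a compact set $\mathcal D$, let $w(\mathcal D)=\mathbb E\max_{\delta\in\mathcal D}\langle\delta,z\rangle$. We use the following facts.

- **(F1)** $\int\max_{\delta\in\mathcal D}\gamma(y-\delta)\,dy\le e^{w(\mathcal D)}$ [17]. Normalizing the integrand and using it as a reference density gives $\operatorname{cap}(\mathcal D)\le w(\mathcal D)$.
- **(F2)** If $\delta$ is bounded and independent of $z$, then $\mathbb E|\delta-\mathbb E[\delta\mid\delta+z]|^2\le2I(\delta;\delta+z)$. This follows from the I-MMSE formula [18] and the monotonicity of the estimation error in the signal-to-noise ratio.
- **(F3)** Every law $\nu$ has a coupling with $\gamma$ whose mean squared distance is at most $2\,\mathrm{KL}(\nu\|\gamma)$ [19].
- **(F4)** A $p\times q$ standard Gaussian matrix has expected norm at most $\sqrt p+\sqrt q$. An $\ell$-Lipschitz function of $z$ exceeds its mean by $\ell t$ with probability at most $e^{-t^2/2}$ [20].

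### A. Proof of Proposition 1

We first show that the capacity bounds a likelihood ratio uniformly over any set of small width. The transport step resembles the entropy continuity argument of [21].

**Lemma 2.** *Let $\mathcal K$ be compact with $\operatorname{cap}(\mathcal K)\le C$. Let $w,L>0$, and put $t=\sqrt{2w}+\sqrt{w+L}$ and $v=(\sqrt C+t)^2+w$. There is a probability measure $\pi$ on $\mathcal K$ such that $Q=\pi*\gamma$ satisfies*
$$\mathbb P\Big(\max_{\delta\in\mathcal D}\log\frac{\gamma(z)}{Q(\delta+z)}>v\Big)\le e^{-L}$$
*for every finite $\mathcal D\subset\mathcal K$ with $w(\mathcal D)\le w$.*

*Proof.* Write $F_\pi(\delta,\zeta)=\log\gamma(\zeta)-\log(\pi*\gamma)(\delta+\zeta)$. Let $\mathcal M$ be the set of laws of square-integrable pairs $(\delta,\zeta)\in\mathcal K\times\mathbb R^D$ that can be coupled with a pair $(\delta_0,z_0)$ in such a way that:

- $\delta_0\in\mathcal K$, and $z_0\sim\gamma$ is independent of $\delta_0$;
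- $\mathbb E\langle\delta,z_0\rangle\le w$;
- $\xi=\delta+\zeta-\delta_0-z_0$ satisfies $\mathbb E|\xi|^2\le2t^2$.

The set $\mathcal M$ is convex.

Given an element of $\mathcal M$, let $\pi$ be the law of $\delta_0$. Put $y_0=\delta_0+z_0$ and $\hat\delta=\mathbb E[\delta_0\mid y_0]$. The function $-\log(\pi*\gamma)$ has gradient $y_0-\hat\delta$ at $y_0$, and its Hessian is at most $I$ everywhere. Also, $\log\gamma$ is concave. Therefore
$$F_\pi(\delta,\zeta)\le F_\pi(\delta_0,z_0)+\langle\delta_0-\hat\delta,\xi\rangle+\langle z_0,\delta-\delta_0\rangle+\tfrac12|\xi|^2 .$$
The first term has mean $I(\delta_0;y_0)\le C$. By (F2) and Cauchy–Schwarz,
$$\mathbb EF_\pi(\delta,\zeta)\le C+2\sqrt C\,t+w+t^2=v.$$

The expectation of $F_\pi$ is affine in the law of $(\delta,\zeta)$. It is convex in $\pi$, and it is weakly continuous in $\pi$ because $|F_\pi|\le C_{\mathcal K}(1+|\zeta|)$. The probability measures on $\mathcal K$ form a weakly compact convex set. By the minimax theorem [22], a single $\pi$ satisfies $\mathbb EF_\pi\le v$ on all of $\mathcal M$.

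Suppose that the conclusion fails for this $\pi$ and some $\mathcal D$. Let $\zeta$ be Gaussian conditioned on the event in question, and let $\delta=\delta(\zeta)\in\mathcal D$ attain the maximum. Then $\mathbb EF_\pi(\delta,\zeta)>v$, and the law of $\zeta$ has relative entropy at most $L$ with respect to $\gamma$.

Take a fresh Gaussian vector $z_1$, and draw $\delta_0$ from the conditional law of $\delta$ given $\delta+z_1$. By (F1) and (F2),
$$I(\zeta;\delta_0)\le w,\qquad \mathbb E|\delta-\delta_0|^2\le4w.$$
The conditional law of $\zeta$ given $\delta_0$ thus has average relative entropy at most $w+L$. Applying (F3) conditionally on $\delta_0$ gives $z_0\sim\gamma$, independent of $\delta_0$, with $\mathbb E|\zeta-z_0|^2\le2(w+L)$. Hence $\mathbb E|\xi|^2\le2t^2$. Since $\delta\in\mathcal D$, we also have $\mathbb E\langle\delta,z_0\rangle\le w$. So the law of $(\delta,\zeta)$ belongs to $\mathcal M$, a contradiction. ∎

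We now prove the proposition. Put
$$L=\log(2n/\eta),\qquad b_0=\beta/\rho^2,\qquad \epsilon_1=(\sqrt{\epsilon_0}+3\sqrt\beta)^2,$$
so that $\beta b_0=2L$. For $X\in\mathcal K^n$, let $s(X)=\sum_lx_l$, and let $\mathcal D_b(X)$ be the set of sums over $b$ distinct positions of $X$. Then
$$w(\mathcal D_b(X))\le b\rho\sqrt{2\log n}\le\beta b.$$
For $0\le b\le b_0$ put $Q_b=\gamma$. For $b>b_0$, take $Q_b$ from Lemma 2 applied to $\mathcal K_b$ with $C=\epsilon_0b$ and $w=\beta b$. Define
$$T(X)=\{z:\ \gamma(z)<e^{\epsilon_1b}Q_b(\delta+z)\ \text{ for all }1\le b\le n,\ \delta\in\mathcal D_b(X)\}.$$

*The set $T(X)$ has Gaussian measure at least $1-\eta$.* Outside an event of probability $ne^{-L}$ we have $\max_l\langle x_l,z\rangle\le\beta$. For $b\le b_0$, the logarithm of $\gamma(z)/Q_b(\delta+z)$ is then
$$\langle\delta,z\rangle+\tfrac12|\delta|^2\le\tfrac32\beta b<\epsilon_1b.$$
For $b>b_0$ we have $L\le\beta b/2$, so the threshold in Lemma 2 is at most
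$$b\big[(\sqrt{\epsilon_0}+2.64\sqrt\beta)^2+\beta\big]<\epsilon_1b.$$
Each such $b$ fails with probability at most $e^{-L}$. The total is at most $2ne^{-L}=\eta$.

*The envelope.* With $d_H$ the Hamming distance, define
$$q_X(y)=\sup_{\tilde X\in\mathcal K^n}e^{-(\epsilon_1+2\beta)d_H(X,\tilde X)}\,\gamma(y-s(\tilde X))\,\mathbf 1\{y-s(\tilde X)\in T(\tilde X)\}.$$
This function is lower semicontinuous in $(X,y)$, because $T$ is defined by finitely many strict inequalities. By the triangle inequality, replacing one record changes it by at most a factor $e^{\epsilon_1+2\beta}$. Taking $\tilde X=X$ shows that $\int q_X\ge1-\eta$.

For an upper bound, let $d_H(X,\tilde X)=b$. Let $\delta\in\mathcal D_b(X)$ and $\tilde\delta\in\mathcal D_b(\tilde X)$ be the sums over the positions where the two data sets differ. At the point $s(X)+y$, the noise $z=s(X)+y-s(\tilde X)$ satisfies $z+\tilde\delta=y+\delta$. The definition of $T(\tilde X)$ gives
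$$q_X(s(X)+y)\le\max_{0\le b\le n}\ \max_{\delta\in\mathcal D_b(X)}e^{-2\beta b}Q_b(y+\delta).$$
The maximum over $b\le b_0$ is at most
$$\gamma(y)\Big(1+\sum_le^{b_0(-\langle x_l,y\rangle-2\beta)}\Big),$$
which has integral at most $1+ne^{-3L}$. For $b>b_0$, the density $Q_b$ is a mixture of translates of $\gamma$. By (F1), each such $b$ contributes at most $e^{-\beta b}\le e^{-2L}$. Hence $\int q_X\le1+\eta$.

The mechanism samples from $q_X/\int q_X$. Its privacy parameter is at most $\epsilon_1+2\beta+\log\frac{1+\eta}{1-\eta}$, which is at most (2). Its density is at least $\gamma(y-s(X))/(1+\eta)$ on $s(X)+T(X)$, which gives the total variation bound. ∎

### B. Proofs of Lemma 1 and Proposition 2

*Proof of Lemma 1.* Write $\delta=BO$ with $B=(\delta\delta')^{1/2}$ and $OO'\preceq I$. Let $V=B/\sqrt\varphi+Z$, where $Z$ is an independent $k\times k$ standard Gaussian matrix, and put $\hat B=\mathbb E[B\mid V]$. Since $\operatorname{tr}B\le r$, facts (F1), (F2), and (F4) give
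$$I(\delta;V)\le ra,\qquad \mathbb E\|B-\hat B\|_F^2\le2\varphi ra.$$

Let $M$, $M^{(1)}$, and $M^{(2)}$ collect the conditional second moments, given $V$, of the columns of $\delta$, $\hat BO$, and $(B-\hat B)O$. For $t>0$,
$$M_j\preceq(1+t)M^{(1)}_j+(1+1/t)M^{(2)}_j.$$
Moreover $\sum_jM_j^{(1)}\preceq\hat B^2$, so $r(M^{(1)})\le\operatorname{tr}\hat B\le r$. Gaussian maximum entropy, concavity of $\log\det$, and admissibility now give
$$I(\delta;\delta+\mathcal N(S)\mid V)\le\mathbb E\,\mathcal I(S,M)\le\sqrt{1+t}\,r+\frac{1+1/t}{2\varphi}\,\mathbb E\|B-\hat B\|_F^2 .$$
Add $I(\delta;V)$ and take $t=\sqrt a$. ∎

*Proof of Proposition 2.* Let $S$ be admissible. Fix $i$ and $q\le m$, and let $\bar s$ be the average of $(S_j)_{ii}$ over $k<j\le k+q$. Take $M_j=t_*^2\bar s\,e_ie_i'$ for these $j$, and $M_j=0$ otherwise. Since $(S_j^{-1})_{ii}\ge1/(S_j)_{ii}$, Jensen's inequality gives
$$\frac q2\log(1+t_*^2)\le\mathcal I(S,M)\le t_*\sqrt{q\bar s}.$$
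Thus $\sum_{j\le k+q}(S_j)_{ii}\ge\kappa^2q^2$. Summation by parts against the nonincreasing weights $1/g_{ij}$ yields $\Gamma\ge\kappa^2H$. For equal gaps, the case $q=m$ yields $\Gamma\ge\kappa^2km^2/\Delta$.

For the upper bounds, take $S_j=s_jI$. Work in an eigenbasis of $\sum_jM_j$, whose eigenvalues we call $r_i^2$. By Hadamard's inequality it suffices to show that
$$\frac12\sum_j\log\Big(1+\frac{x_j}{s_j}\Big)\le r\quad\text{whenever }x_j\ge0,\ \sum_jx_j=r^2 .$$
For $s_j=\kappa^2m$, this follows from Jensen's inequality and the definition of $\kappa$. For $s_j=j-k$, use
$$\log(1+x/q)\le\log_+(r/q)+x/r,\qquad \sum_{q\ge1}\log_+(r/q)\le r.$$
These two profiles have costs $\kappa^2km^2/\Delta$ (for equal gaps) and $H$. ∎

### C. Linearization of the Loss

Subscripts $+$ and $-$ refer to the first $k$ and last $m$ coordinates. For $k\times m$ matrices, $\circ$ and $/$ act entrywise, and $|W|_G^2=\sum_{i,j}W_{ij}^2/G_{ij}$. Let $P_Y$ be the projector onto the column span of $(I\ \ Y)'$.

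**Lemma 3.** *Let $D$ be diagonal with $G_{ij}=D_{ii}-D_{jj}\ge\Delta_0>0$. Let $A=D+E$ be symmetric with $\|E\|\le\theta\Delta_0$ and $\theta\le1/8$, and put $W=E_{+-}$. For every rank-$k$ projector $P$, and every $Y$ with $\|Y\|^2\le\theta$,*
$$\mathcal L(A,P)\ge(1-4\theta)\,|G\circ P_{+-}-W|_G^2-8\theta|W|_G^2, \tag{6}$$
$$\mathcal L(A,P_Y)\le(1+6\theta)\,|G\circ Y-W|_G^2+10\theta|W|_G^2 . \tag{7}$$
*Moreover, $\|N/G\|\le\|N\|/\Delta_0$ for every $k\times m$ matrix $N$.*

*Proof.* Let $\mu$ be the midpoint of $\min_iD_{ii}$ and $\max_jD_{jj}$. Then $C=|D-\mu I|\succeq\frac12\Delta_0I$ and $G_{ij}=C_{ii}+C_{jj}$. The last claim follows from $N/G=\int_0^\infty e^{-tC_{++}}Ne^{-tC_{--}}dt$.

Write $[Y,Z]=\sum G_{ij}Y_{ij}Z_{ij}$ and $[Y]=[Y,Y]$. Put $Z=W/G$, so that $[Z]=|W|_G^2$ and $\|Z\|\le\theta$. With $P_0=\operatorname{diag}(I_k,0)$ we have $(P-P_0)^2=\operatorname{diag}(I-P_{++},P_{--})$. Hence
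$$\ell(P):=\operatorname{tr}D(P_0-P)=\operatorname{tr}C(P-P_0)^2\ge[P_{+-}].$$
The diagonal blocks of $E$ contribute at most $2\theta\ell(P)$ in absolute value to $f(P)=\operatorname{tr}A(P-P_0)$. Therefore
$$\big|f(P)+\ell(P)-2[Z,P_{+-}]\big|\le2\theta\ell(P). \tag{8}$$
In particular,
$$f(P)\le2[Z,P_{+-}]-(1-2\theta)[P_{+-}]\le(1+3\theta)[Z]. \tag{9}$$

For $P_Y$ we have $\ell(P_Y)\le[Y]$. The matrix $Y-(P_Y)_{+-}$ equals both $\psi(YY')Y$ and $Y\psi(Y'Y)$, where $\psi(x)=x/(1+x)$. Splitting $G_{ij}=C_{ii}+C_{jj}$ shows that $[Y-(P_Y)_{+-}]\le\|Y\|^4[Y]$. By (8),
$$f(P_Y)\ge2[Z,Y]-(1+3\theta)[Y]-\theta[Z]. \tag{10}$$
Taking $Y=Z$ gives $\max f\ge(1-4\theta)[Z]$.

Now substitute (9) and (10) into $\mathcal L=\max f-f$. The inequality $[Y]\le2[Y-Z]+2[Z]$, applied to $P_{+-}$ and to $Y$, gives (6) and (7). ∎

### D. Upper Bound in Theorem 1

Take $\eta=n^{-3}$. In both regimes $\eta=o(\epsilon)$, $e^{-d}=O(\eta)$, and $\eta=o(u^2\Gamma)$, because $\Gamma\ge\kappa^2/\Delta$. Since the loss is at most one, events of probability $O(\eta)$ can be ignored. Let $\vartheta\to0$ slowly.

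*Pilot estimate.* Apply Proposition 1 to the records $xx'/\sigma\in\mathbb R^{d\times d}$, with $\sigma=50\sqrt d/(\vartheta\epsilon)$. By (F1) and (F4) we may take $\epsilon_0=\vartheta\epsilon/25$, and $\beta\le\epsilon_0$ for large $d$. The privacy cost is at most $\vartheta\epsilon+3\eta$.

After rescaling and symmetrizing, we obtain $\hat A$ with $\|\hat A-A\|\le200du/\vartheta$, except with probability $O(\eta)$. Rotate the data into an ordered eigenbasis of $\hat A$. Lemma 3 then applies with $D=\hat A$, $\Delta_0=\Delta/2$, and
$$\theta=\frac{400\,du}{\vartheta\Delta}\to0.$$
For $X\in\mathcal X(\lambda)$, Weyl's inequality gives $G_{ij}\ge(1-\theta)g_{ij}$. Also $W=A_{+-}$ satisfies $|W|_G^2\le k\|E\|^2/\Delta_0\le k\theta^2\Delta$.

*Second measurement.* Choose $\varphi$ with $k+\log n=o(\varphi)$ and $\varphi=o(d_{\rm eff})$. Take an admissible profile of cost $(1+o(1))\Gamma$, using $\kappa^2mI$ in $\mathfrak D_1$. Add $\varphi I$ to each of its matrices, and call the result $S$. This profile is admissible. Its cost is still $(1+o(1))\Gamma$, because $\varphi H_0=o(H)$.

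Apply Proposition 1 to the records $2\epsilon_*x_+x_-'$, after multiplying column $j$ by $S_j^{-1/2}$. Since $\|2x_+x_-'\|_1\le1$, Lemma 1 allows $\epsilon_0=(1+o(1))\epsilon_*$. Also $\rho\le\epsilon_*/\sqrt\varphi$, so $\beta=o(\epsilon_*)$. By adaptive composition, the two steps together are ε-private for a suitable $\epsilon_*=(1-o(1))\epsilon$.

Outside an event of probability $2\eta$, the rescaled release equals $W+N$, where
$$N=\frac{\mathcal N(S)}{2n\epsilon_*}$$
is independent of the pilot. The algorithm returns $P_Y$ with $Y=(W+N)/G$, rotated back. It returns an arbitrary projector if $Y$ is undefined.

*Accuracy.* We check that $\|Y\|^2\le\theta$ outside an event of probability $O(\eta)$. We know that $\|W/G\|\le\theta$. In $\mathfrak D_1$, (F4) gives $\|N/G\|\le2\|N\|/\Delta=O(\theta)$. In $\mathfrak D_2$, (F4) and $\Gamma\le d^3/\Delta$ give
$$\|N/G\|_F^2\le\frac2\Delta|N|_G^2=O\Big(\frac{d^4u^2}{\Delta^2}\Big)=o(\theta).$$
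Now (7) yields
$$\mathbb E\mathcal L\le(1+o(1))\frac{u^2\Gamma}4+10k\theta^3\Delta.$$
The ratio of the last term to $u^2\Gamma$ is
$$O\Big(\vartheta^{-3}\cdot\frac{du}\Delta\cdot\frac{kd^2}{\Delta\Gamma}\Big).$$
The final factor is $O(1)$ in $\mathfrak D_1$ and $O(d^3)$ in $\mathfrak D_2$. So the ratio tends to zero when $\vartheta\to0$ slowly enough. ∎

### E. Lower Bound in Theorem 1

Fix an ε-private algorithm whose expected loss on $\mathcal X(\lambda)$ is at most $R_*$.

*A random data set.* Choose a finite list of inputs, an integer $N$, and a threshold $\tau\ge1$. For each listed input $M$, draw $N$ independent copies of $\mathcal N(M)$. Call all these matrices $V_1,\dots,V_J$, and put
$$W=\frac u2\sum_lV_l,\qquad \theta=\frac{uJ\tau}\Delta.$$
The choices made below will ensure that
$$J\le d^7,\quad \mathbb P(\|V_l\|>\tau)\le e^{-d},\quad \theta\to0,\quad \mathbb E|W|_g^2=O(1),\quad \theta\,\mathbb E|W|_g^2=o(u^2\Gamma). \tag{11}$$

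Use at most $n(1+3\theta)/2+d$ records to produce the covariance $D=(1+3\theta)\operatorname{diag}(\lambda)$. Reserve $\lfloor k\tau/\epsilon\rfloor+k$ further positions for each $V_l$. These add up to at most $n\theta$ positions, since $k\Delta\le1/2$.

If $\|V_l\|\le\tau$, fill its positions as follows. For each singular triple $(\sigma,a,b)$ of $V_l$, use $\lceil\sigma/\epsilon\rceil$ records parallel to the vector $(a,b)/\sqrt2$, with squared norms adding up to $\sigma/\epsilon$. This takes at most $\|V_l\|_1/\epsilon+k$ records. It adds to $A$ a matrix of norm $u\|V_l\|$ whose off-diagonal block is $uV_l/2$. All unused positions, including those of any $V_l$ with $\|V_l\|>\tau$, hold zero vectors.

Let $\mathcal G$ be the event that $\|V_l\|\le\tau$ for all $l$. On $\mathcal G$ we have $\|A-D\|\le\theta\Delta$ and $A_{+-}=W$. The data set then lies in $\mathcal X(\lambda)$ by Weyl's inequality. Put $\hat W=(1+3\theta)\,g\circ P_{+-}$, and note that $|\hat W|_g^2=O(1)$.

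We have $\mathbb P(\mathcal G^c)\le n^{-10}$ for large $d$. By Cauchy–Schwarz and Gaussian moment bounds, $\mathcal G^c$ contributes $O(n^{-5})$ to $\mathbb E|\hat W-W|_g^2$. Thus (6) and (11) give
$$R_*\ge(1-o(1))\,\mathbb E|\hat W-W|_g^2-o(u^2\Gamma). \tag{12}$$

*The error profile satisfies the listed constraints.* Let $\Xi=(2/u)(\hat W-W)$, with columns $\Xi_j$. For $\varphi>0$ put $S_j=\mathbb E\,\Xi_j\Xi_j'+\varphi I$. Then
$$\operatorname{cost}(S)=\frac4{u^2}\,\mathbb E|\hat W-W|_g^2+\varphi H_0. \tag{13}$$
We claim that every listed input satisfies
$$\mathcal I(S,M)\le r(M)+k+\frac{km}{2\sqrt N}. \tag{14}$$

Let $V_l$ be one of the copies of $\mathcal N(M)$, and let $V_{-l}$ denote all the other matrices. Compare the data set with the one in which the positions of $V_l$ hold zeros. Group privacy and concavity of the trace of the square root give
$$I(V_l;P\mid V_{-l})\le\epsilon\,\mathbb E\big(\|V_l\|_1/\epsilon+k\big)\le r(M)+k.$$
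The matrix $V_l+\Xi$ is a function of $P$ and $V_{-l}$, and $V_{-l}$ is independent of $V_l$. Hence $I(V_l;V_l+\Xi)\le r(M)+k$.

In each column $j$, change coordinates so that $S_j$ becomes $I$ and $M_j$ becomes diagonal. The $km$ coordinates of $V_l$ are then independent Gaussians. Consider one of them, $\xi_l$, with variance $v>0$. The corresponding coordinate $\zeta$ of $\Xi$ satisfies $\mathbb E\zeta^2\le1$. Put $c_l=\mathbb E[\xi_l\zeta]/\sqrt v$. The estimator $\frac v{1+v}(\xi_l+\zeta)$ of $\xi_l$ has mean squared error at most $\frac v{1+v}(1+|c_l|)$. Therefore
$$I(\xi_l;V_l+\Xi)\ge\tfrac12\log(1+v)-\tfrac12|c_l|.$$
By Bessel's inequality, $\sum c_l^2\le1$ over the $N$ copies. By independence, the sum of these mutual informations over the coordinates is at most $I(V_l;V_l+\Xi)$. Averaging over the copies proves (14).

*Regime $\mathfrak D_1$.* List the single input $M_j=cI$, with $c=t_*^2\kappa^2m$. Then $r(M)=\frac{km}2\log(1+t_*^2)$. Take $\tau=4\sqrt{cd}$ and $\varphi=1$, and let $N\to\infty$ slowly. We have $\theta=O(Ndu/\Delta)$ and $\mathbb E|W|_g^2=O(Nu^2\Gamma)$, so (11) holds.

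Let $\bar s$ be the average of all eigenvalues of the $S_j$. Jensen's inequality and (14) give
$$\log(1+c/\bar s)\le\log(1+t_*^2)+o(1).$$
Hence $\operatorname{cost}(S)=km\bar s/\Delta\ge(1-o(1))\Gamma$. Since $H_0=o(\Gamma)$, (12) and (13) finish this case.

*Regime $\mathfrak D_2$.* Fix $\vartheta\in(0,1)$, and put $\varphi=(k+1)/\vartheta$. Consider the compact convex set
$$\mathcal S=\{S:\ S_j\succeq\varphi I,\ \operatorname{cost}(S)\le\Gamma/(1+\vartheta)^3\}.$$
No element of $\mathcal S$ satisfies all the convex constraints
$$\mathcal I(S,M)\le(1+\vartheta)\,r(M), \tag{15}$$
since otherwise $(1+\vartheta)^2S$ would be admissible with cost below $\Gamma$. By Helly's theorem, a list of at most $mk(k+1)/2+1\le d^3$ of these constraints already excludes all of $\mathcal S$.

Write $r=r(M)$. On $\mathcal S$ we have both $\mathcal I(S,M)\le r^2/(2\varphi)$ and $\mathcal I(S,M)\le km\log(1+r)$. So (15) is automatic when $r\le2\varphi$ or $r\ge d^3$, and we remove such inputs from the list.

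Use the remaining list with $N=\tau=d^4$. Then
$$J\le d^7,\qquad \theta\le d^{11}u/\Delta\le d^{-14},\qquad \mathbb E|W|_g^2\le d^{13}u^2/\Delta.$$
Together with (F4) and $\Gamma\ge\kappa^2/\Delta$, these bounds give (11).

Since $k+1\le\vartheta r(M)$ for every listed input, (14) shows that the error profile satisfies every listed constraint (15). It therefore lies outside $\mathcal S$, which means $\operatorname{cost}(S)>\Gamma/(1+\vartheta)^3$. We have $\varphi H_0=o(\Gamma)$ because $k=o(d_{\rm eff})$. Combine (12) and (13), and let $\vartheta\downarrow0$. ∎

### F. Proof of Theorem 2

Rounding the output to a fine finite set changes the loss by as little as we wish. We may therefore assume that $P$ takes finitely many values.

Let the rows of $W$ be independent and uniform in the ball of radius $d^2u$. Put $\theta=d^3u/\Delta$ and
$$A(W)=(1+3\theta)\operatorname{diag}(\lambda)+\Big(d^3u+\frac1n\Big)I+\begin{pmatrix}0&W\\W'&0\end{pmatrix}.$$
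For large $d$, $A(W)\succeq I/n$, its trace is at most $3/4$, and its gaps are at least $g_{ij}$. Any positive semidefinite matrix of trace at most $3/4$ can be written as $\frac1n\sum xx'$ with $n-1$ records. In particular, $A(W)$ is the covariance of a data set in $\mathcal X(\lambda)$.

Moving row $i$ by a vector $\delta$ with $|\delta|\le1/n$ adds $|\delta|(xx'-yy')$ to $A(W)$, where $x$ and $y$ are the unit vectors $(e_i\pm\delta/|\delta|)/\sqrt2$. Since $A(W)-|\delta|yy'\succeq0$, the two matrices are the covariances of neighboring data sets. The algorithm depends only on the covariance, so we can chain such steps. Moving one row by any $\delta$ within the ball therefore changes each output probability by at most a factor
$$e^{|\delta|/u+1}. \tag{16}$$

Put $\hat W=(1+3\theta)\,g\circ P_{+-}$. Since $\theta|W|_g^2\le\theta d^5u^2/\Delta=o(u^2H)$, inequality (6) reduces the theorem to showing that
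$$\mathbb E|\hat W-W|_g^2\ge(1-o(1))\,u^2\sum_ih_i^2.$$

Let $K\to\infty$ with $K^2=o(d_{\rm eff})$. The rows with $h_i^2<K^2\sum_j1/g_{ij}$ contribute at most $K^2H_0=o(H)$ to $\sum_ih_i^2$, so we ignore them. Fix any other row $i$, and condition on the remaining rows. Write $w$ and $\hat w$ for row $i$ of $W$ and $\hat W$. For each value of $P$, define the affine map
$$T_P(w)_j=\hat w_j+\Big(1+\frac K{h_i\sqrt{g_{ij}}}\Big)(w_j-\hat w_j).$$
Its Jacobian is at least $e^{K-1/2}$, by $\log(1+x)\ge x-x^2/2$.

Consider the event
$$\mathcal E=\Big\{\sum_j\frac{(w_j-\hat w_j)^2}{g_{ij}}\le(1-K^{-1/2})^2u^2h_i^2\Big\}.$$
On $\mathcal E$, the map moves $w$ by at most $(K-\sqrt K)u$. If also $|w|\le(d^2-K)u$, the image stays in the ball. Apply (16), change variables, and sum over the values of $P$. This gives
$$\mathbb P\big(\mathcal E,\ |w|\le(d^2-K)u\big)\le e^{K-\sqrt K+1}\,e^{-K+1/2}\to0.$$
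Also, $\mathbb P(|w|>(d^2-K)u)\le K/d\to0$. Hence $\mathbb P(\mathcal E)\to0$ uniformly in $i$, and summing over the rows proves (5). ∎
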